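\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\newcommand{\SO}{\mathcal{SO}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diam}{diam}

\title{A metric dichotomy for encodings of syntactic objects and Merge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

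\begin{abstract}
We ask which metric spaces can hold a stable encoding of the syntactic objects generated by free symmetric Merge, over a finite lexicon with at least two items. Objects are compared by the number of leaves that must be deleted to make them agree, and stability is measured by worst-case bi-Lipschitz distortion. We prove a dichotomy valid for every metric space and every encoding, compositional or not. Either the space contains all finite metric spaces with distortion arbitrarily close to $1$, or the objects with at most $n$ leaves incur distortion at least $cn^\alpha$, with $c,\alpha>0$ depending on the space. The second case includes every Banach space of finite cotype. By contrast, planar trees of a fixed shape, compared by replacement of leaves, embed isometrically in $\ell^1$. For objects with at most $s$ distinct terms we find the optimal exponent: the least distortion is $s^{1+o(1)}$ in $L^p[0,1]$ for fixed $1\le p<\infty$, and $s^{1+o(1)}/\log m$ in the best normed space of dimension $m$, for $s^3\le m\le e^s$. On the other side of the dichotomy, a single commutative tropical gate realizes Merge isometrically in the supremum norm. The proofs use commutativity to build quotients by concatenated linear codes inside syntactic objects.
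\end{abstract}

\maketitle

\section{Introduction}

An account of how neural activity carries syntax has to assign states of a physical system to hierarchical structures. Classical proposals include tensor product representations \cite{Smo}, holographic reduced representations \cite{Plate}, and geometric representations of Minimalist grammars \cite{bGG}. These tell the two daughters of a vertex apart by giving them different roles. Current Minimalism makes no such distinction. Its structure building operation, free symmetric Merge, is commutative and nonassociative, and the objects it generates are nonplanar binary trees \cite{MCB}.

Marcolli and Berwick \cite{MB} proposed a realization with these algebraic properties. Lexical items are waves in a function space, and Merge is a single binary gate, the addition of a thermodynamic semiring. Their faithfulness statement asserts injectivity, for generic lexical waves, on objects with a given set of distinct leaves. A different encoding, by spectra of distance matrices, is used for small trees by Senturia and Marcolli \cite{SM}. The introduction of \cite{MB} also sets a longer term aim, which is to derive from the algebra of Merge constraints on its possible implementations. We prove a constraint of this kind, for every implementation whose states form a metric space.

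Injectivity alone cannot supply one, since any infinite set can label the countably many syntactic objects. An encoding that is read with finite precision should do more: a few changes of words should move the state a little, and objects that differ extensively should have well separated states. This is also the sort of relation that is probed when distances between neural responses are compared with distances between stimuli \cite{KMB}. We compare two objects by the number of leaves that must be deleted to make them agree. Up to a factor $2$, this is the number of single-word insertions, deletions and replacements that separate them. We measure an encoding by its distortion with respect to this distance. The lexicon is a fixed finite set with at least two elements, so large objects contain repetitions.

Our main result, Theorem~\ref{main}, is a dichotomy. Call a metric space \emph{universal} if it contains every finite metric space with distortion arbitrarily close to $1$. If $Y$ is not universal, then every encoding in $Y$ of the objects with at most $n$ leaves has distortion at least $cn^\alpha$, where $c,\alpha>0$ depend on $Y$. Thus a state space that cannot approximate even one finite pattern of distances must distort syntax polynomially. No assumption is made on how the encoding is computed. Among the spaces considered in \cite{MB}, this separates $L^1$ and $L^2$ from continuous functions with the supremum norm. Both algebraic properties of Merge are involved. If commutativity is dropped, or associativity is imposed, then objects that differ only by replacements of words embed isometrically in $\ell^1$, with respect to the number of replacements.

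For the usual function spaces we obtain the optimal exponent, when size is measured by the number $s$ of distinct terms of an object. The least distortion in $L^p[0,1]$, for fixed finite $p$, is $s^{1+o(1)}$. If the state is a vector of $m$ activities, with any norm and with $s^3\le m\le e^s$, the least distortion is $s^{1+o(1)}/\log m$. Up to the factor $s^{o(1)}$, no metric space with the same number of points is harder to embed. Polynomial lower bounds persist when the distance is replaced by a power of itself, and there is an analogous bound for randomized encodings with an arbitrary readout. In terms of the number of leaves we prove a lower bound of order $n^{1/7}$ in these $L^p$ spaces, and we do not determine the optimal exponent. On the positive side, we exhibit one commutative gate, built from tropical operations, that encodes all syntactic objects isometrically in a supremum norm.

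The closest earlier results belong to metric geometry. Bourgain, Milman and Wolfson \cite{BMW} proved a polynomial dichotomy for Hamming cubes, and Mendel and Naor \cite{MN} proved one for the class of all finite metric spaces, using $\ell^\infty$ grids; see the survey \cite{Men}. We follow their scheme of analyzing the equality case of an inequality and then iterating it. The cube dichotomy says nothing about spaces that contain the cubes, such as $L^1$, which are exactly the spaces where planar structure can be encoded well. Khot and Naor \cite{KN} showed by Fourier analysis that quotients of a cube by a linear code embed badly in $L^1$, and they realized such a quotient by treating a coset as an unordered collection of points. Their inequality for transitive permutation groups applies to trees, but can give only a logarithmic bound. For edit distance on strings, the $L^1$ distortion is $n^{o(1)}$ by Ostrovsky and Rabani \cite{OR}, and recent tree-based constructions \cite{OAI} show that it is $\exp\Theta(\sqrt{\log n\log\log n})$. Our dichotomy carries over to the classical edit distance on unordered trees (Appendix~\ref{App}), whose distortion is therefore polynomial in every nonuniversal space.

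The proof rests on two constructions. Listing a whole coset, as in \cite{KN}, takes exponentially many leaves, but for a \emph{concatenated} code the listing can be done one level at a time, with polynomially many. Moreover, from any finite metric space we build a code whose extremal maps must contain a copy of that space. Concatenating this code amplifies a single forbidden configuration into a polynomial loss.

\section{Syntactic Objects and Their Distances}

\subsection{Summary of the model}

We use the notation of \cite{MCB,MB}. The finite set $\SO_0$ of lexical items has at least two elements. The set $\SO$ of syntactic objects is the free commutative magma on $\SO_0$, with operation $\M$. Its elements are nonplanar full binary rooted trees with leaves labelled in $\SO_0$. We write $L(T)$ for the set of leaves of $T$, and $|T|=\#L(T)$.

The \emph{terms} of $T$ are the objects $T_v$ formed by a vertex $v$ and its descendants, including $T$ itself. We count terms without multiplicity. Thus the number of non-lexical terms is the number of applications of $\M$ needed to build $T$ when intermediate results can be reused. Let $\SO_{\le n}$ be the set of objects with at most $n$ leaves, and $\SO^{(s)}$ the set of objects with at most $s$ terms. An object is \emph{balanced of height $h$} if all its leaves are at depth $h$.

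\subsection{The agreement distance}

For a nonempty $E\subset L(T)$, the \emph{restriction} $T|_E$ is obtained by keeping the paths from the root to $E$ and suppressing vertices with a single daughter.

\begin{definition}
The \emph{agreement} $A(T,U)$ is the largest number of leaves of a common restriction of $T$ and $U$, or $0$ if there is none. We set
\[
 d(T,U)=\max\{|T|,|U|\}-A(T,U).
\]
If $T$ and $U$ have the same underlying unlabelled tree, the \emph{replacement distance} $\rho(T,U)$ is the least number of leaves at which their labels differ, over all isomorphisms of the underlying trees.
\end{definition}

\begin{lemma}\label{metric}
For all $T,U\in\SO$ one has $d(T,U)=\max_{S\in\SO}|A(T,S)-A(U,S)|$. In particular $d$ is a metric.
\end{lemma}

\begin{proof}
Let $E,E'\subset L(T)$ realize $A(T,U)$ and $A(T,S)$. If $E\cap E'$ is nonempty, then $T|_{E\cap E'}$ is a restriction of both $U$ and $S$. In all cases,
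\[
 A(U,S)\ge\#(E\cap E')\ge A(T,U)+A(T,S)-|T|.
\]
So $A(T,S)-A(U,S)\le |T|-A(T,U)$, with equality at $S=T$. Exchanging $T$ and $U$ gives the formula. Finally, $d(T,U)=0$ forces $T=U$.
\end{proof}

Inserting, deleting or replacing one leaf moves an object by at most $1$ in this metric. Conversely, $2d(T,U)$ such operations turn $T$ into $U$, by passing through a largest common restriction, or through single leaves if there is none. The choice between $d$ and this edit distance therefore affects only constants.

\begin{lemma}\label{balanced}
On balanced objects of a common height, $d\le\rho\le 2d$.
\end{lemma}

\begin{proof}
The leaves whose labels agree under an isomorphism give a common restriction, so $d\le\rho$. For the other inequality we use induction on the height $h$, the case $h=0$ being clear. Write $T=\M(T_1,T_2)$ and $U=\M(U_1,U_2)$. If $A(T,U)\le 2^{h-1}$, then $2d(T,U)\ge 2^h\ge\rho(T,U)$. Otherwise a largest common restriction meets both halves of $T$ and both halves of $U$, and its own two halves pair them off. After renumbering, $A(T,U)\le A(T_1,U_1)+A(T_2,U_2)$. Hence
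\[
 2d(T,U)\ge 2d(T_1,U_1)+2d(T_2,U_2)\ge\rho(T_1,U_1)+\rho(T_2,U_2)\ge\rho(T,U).\qedhere
\]
\end{proof}

\subsection{Stable encodings}

A map $\varphi$ from a metric space $(M,d_M)$ to a metric space $(Y,d_Y)$ has \emph{distortion} at most $D$ if, for some $a>0$,
\[
 a\,d_M(u,v)\le d_Y(\varphi(u),\varphi(v))\le aD\,d_M(u,v)\qquad\text{for all }u,v\in M.
\]
We write $c_Y(M)\in[1,\infty]$ for the infimum of such $D$ over all maps. Thus $Y$ is universal when $c_Y(M)=1$ for every finite $M$. Subsets of $\SO$ carry the metric $d$.

\begin{remark}
The upper inequality is automatic, with respect to $\rho$, for gates that do not amplify errors. Let $\Gamma$ be a commutative operation on $Y$ that is $1$-Lipschitz in each argument, and let $\varphi(\M(T,U))=\Gamma(\varphi(T),\varphi(U))$. Changing one leaf at a time gives
\[
 d_Y(\varphi(T),\varphi(U))\le\diam\varphi(\SO_0)\cdot\rho(T,U).
\]
The thermodynamic additions of \cite{MB} satisfy $|x\oplus z-y\oplus z|\le|x-y|$ pointwise, so they are gates of this kind in every $L^p$ norm. For such gates, distortion on balanced objects measures how much of the difference between two objects can be lost.
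\end{remark}

\begin{remark}\label{control}
Without commutativity, the objects of a given shape with $n$ leaves form the set $\SO_0^n$, and the replacement distance is the Hamming distance. With both commutativity and associativity, the objects of size $n$ are multisets, and the replacement distance is half the $\ell^1$ distance between their vectors of multiplicities. So each of the other three combinations of these laws gives an isometric embedding in $\ell^1$, in dimension at most $n\cdot\#\SO_0$.
\end{remark}

This leads to the following questions about the commutative and nonassociative case.

\begin{question}\label{ques}\leavevmode
\begin{enumerate}
\item Which metric spaces admit encodings of $\SO_{\le n}$ with distortion that is bounded, or at least $n^{o(1)}$?
\item How large is the distortion in $L^p$, and in a normed space of given dimension?
\item Can a single commutative gate produce an encoding without distortion?
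\end{enumerate}
\end{question}

We introduce concatenated codes in \S\ref{CodeSec} and realize their quotients as syntactic objects in \S\ref{EmbSec}. The three parts of Question~\ref{ques} are then treated in \S\ref{DichSec}, \S\ref{NormSec} and \S\ref{GateSec}.

\section{Linear Codes and Concatenation}\label{CodeSec}

We write $[N]=\{1,\dots,N\}$, and $\wt(x)$ for the number of nonzero coordinates of a vector $x$.

\begin{definition}
A \emph{marked code} consists of a finite field $\F$ of characteristic $2$, a power of two $N\ge2$, a linear subspace $K\subset\F^N$, and a vector $\sigma\in\F^N\smallsetminus K$. We put
\[
 w=\min_{\kappa\in K}\wt(\sigma+\kappa),\qquad
 w_*=\min\{\wt(\xi):\xi\in K^\perp,\ \xi\cdot\sigma\ne0\},\qquad
 \gamma=\frac{w\,w_*}{N}.
\]
\end{definition}

The numbers $w,w_*\in[N]$ are the two distances of the Calderbank--Shor--Steane code \cite{CS,Ste} given by $K\subset K+\F\sigma$. The next construction is the usual concatenation of such codes \cite{KL}. No quantum theory will be needed.

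Start from $V_0=\F$, $K_0=0$ and $\sigma^{(0)}=1$. For $z\in\F^N$ write $z\otimes\sigma^{(r)}=(z_1\sigma^{(r)},\dots,z_N\sigma^{(r)})$, and set
\[
 V_{r+1}=V_r^N,\qquad K_{r+1}=K_r^N+\{\kappa\otimes\sigma^{(r)}:\kappa\in K\},\qquad \sigma^{(r+1)}=\sigma\otimes\sigma^{(r)}.
\]
The space $V_r$ has $N^r$ coordinates. The quotient $G_r=V_r/K_r$ carries the metric $\|x-y\|_r$, where $\|x\|_r=\min_{\kappa\in K_r}\wt(x+\kappa)$. We identify functions on $G_r$ with $K_r$-invariant functions on $V_r$. By the definition of $K_{r+1}$,
\begin{equation}\label{normrec}
 \|(x_1,\dots,x_N)\|_{r+1}=\min_{\kappa\in K}\sum_{i=1}^N\|x_i+\kappa_i\sigma^{(r)}\|_r.
\end{equation}

\begin{lemma}\label{concat}
One has $\|\sigma^{(r)}\|_r=w^r$. Every $\xi\in K_r^\perp$ with $\xi\cdot\sigma^{(r)}\ne0$ satisfies $\wt(\xi)\ge w_*^r$.
\end{lemma}

\begin{proof}
Both statements hold for $r=0$. Nonzero scalars preserve $\|\cdot\|_r$, so \eqref{normrec} gives $\|\sigma^{(r+1)}\|_{r+1}=w\,\|\sigma^{(r)}\|_r$. Now let $\xi=(\xi_1,\dots,\xi_N)\in K_{r+1}^\perp$ with $\xi\cdot\sigma^{(r+1)}\ne0$. Each $\xi_i$ lies in $K_r^\perp$. The vector $(\xi_i\cdot\sigma^{(r)})_{i\in[N]}$ lies in $K^\perp$ and is not orthogonal to $\sigma$, so it has at least $w_*$ nonzero entries. By induction, each of the corresponding $\xi_i$ has weight at least $w_*^r$.
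\end{proof}

\begin{example}\label{RS}
We will use Reed--Solomon codes, as in \cite{AB}. Let $N=q=\#\F$, index the coordinates by $\F$, and fix $1\le k<q$. Let $K$ consist of the evaluations of polynomials of degree less than $k$, and let $\sigma$ be the evaluation of $X^k$. A polynomial of degree $k$ has at most $k$ roots, so $w\ge q-k$. By interpolation $K$ projects onto any $k$ coordinates, so $w_*\ge k+1$. Thus
\[
 \#K=q^k,\qquad \gamma\ge (q-k)(k+1)/q.
\]
For $k=q/2$ we get $\gamma\ge q/4$. For $q=4$ and $k=1$ we get $\gamma\ge3/2$ and $N\cdot\#K=16$.
\end{example}

\section{Embedding codes in syntactic objects}\label{EmbSec}

Fix a marked code and $r\ge1$. We first realize $G_r$ over an auxiliary lexicon, and then pass to two lexical items.

\subsection{Commutativity and quotients}

Given objects $U_\kappa$ indexed by $\kappa\in\F_2^j$, let $[U_\kappa]_\kappa$ be their iterated Merge. This is the single given object if $j=0$, and otherwise it is $\M([U_{(0,\kappa')}]_{\kappa'},[U_{(1,\kappa')}]_{\kappa'})$. Commutativity gives, by induction on $j$,
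\begin{equation}\label{transl}
 [U_{\kappa+\kappa_0}]_\kappa=[U_\kappa]_\kappa\qquad\text{for every }\kappa_0\in\F_2^j.
\end{equation}
Similar symmetric constructions encode parities by hereditarily finite sets in \cite{DRR}. We fix an $\F_2$-basis of $K$ and a bijection of $[N]$ with a binary cube, so that families indexed by $K$ or by $[N]$ can be merged in this way.

The auxiliary lexicon is $[N]^r\times\F$. For $0\le j\le r$, an \emph{address} $u\in[N]^{r-j}$ and $x\in V_j$, we define a balanced object $T_u(x)$ with $(N\#K)^j$ leaves. For $j=0$ it is the letter $(u,x)$. For $x=(x_1,\dots,x_N)\in V_{j+1}$ it is
\begin{equation}\label{Tdef}
 T_u(x)=\Big[\,\big[T_{ui}(x_i+\kappa_i\sigma^{(j)})\big]_{i\in[N]}\,\Big]_{\kappa\in K}.
\end{equation}
We call the inner brackets the \emph{rows} of $T_u(x)$, and the objects $T_{ui}(\cdot)$ its \emph{blocks}.

\begin{example}
Take $q=4$ and $k=1$ in Example~\ref{RS}, with $r=1$. The sixteen letters are the points of the affine plane over $\F_4$. The object $T_\emptyset(0)$ groups them into lines of slope $0$, and $T_\emptyset(\sigma)$ groups them into lines of slope $1$. Lines of different slopes share just one point, so the replacement distance is $12$.
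\end{example}

\begin{lemma}\label{exact}
For $u\in[N]^{r-j}$ and $x,y\in V_j$ one has $\rho(T_u(x),T_u(y))=(\#K)^j\,\|x-y\|_j$.
\end{lemma}

\begin{proof}
This is clear for $j=0$. Assume it for $j$ and let $x,y\in V_{j+1}$. By \eqref{transl}, adding $\kappa\otimes\sigma^{(j)}$ to $y$, with $\kappa\in K$, does not change $T_u(y)$. By \eqref{normrec} we may therefore assume that $\|x-y\|_{j+1}=\sum_i\|x_i-y_i\|_j$. Matching blocks with equal indices $(\kappa,i)$ then gives the upper bound.

For the lower bound, consider any isomorphism of the underlying trees. It sends rows to rows and blocks to blocks. Suppose that it sends the row $\kappa$ to the row $\kappa'$. We claim that the block $(\kappa,i)$ contains at least
\[
 (\#K)^j\,\|x_i-y_i+(\kappa_i-\kappa'_i)\sigma^{(j)}\|_j
\]
leaves whose labels are changed. If this block is sent to $(\kappa',i)$, that is the induction hypothesis. If it is sent to $(\kappa',i')$ with $i'\ne i$, the addresses differ, so all $(N\#K)^j$ labels are changed, and this suffices because $\|\cdot\|_j\le N^j$. Summing over $i$ and using \eqref{normrec}, each of the $\#K$ rows contributes at least $(\#K)^j\|x-y\|_{j+1}$.
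\end{proof}

\subsection{Reduction to two lexical items}

The next lemma is a Gilbert--Varshamov argument that allows for tree automorphisms.

\begin{lemma}\label{GV}
For every integer $Q\ge2$ there are $Q$ balanced objects over two lexical items, with a common number $\mu\le32\log_2Q$ of leaves, whose pairwise replacement distances are at least $\mu/32$.
\end{lemma}

\begin{proof}
Over two items, the numbers of balanced objects of heights $0,\dots,4$ are $2,3,6,21,231$. Choose $64$ objects of height $4$. Let $J$ be the least power of two with $J\ge\log_2Q$, and consider the $64^J$ ways of placing chosen objects at the leaves of a fixed balanced tree with $J$ leaves. Call two placements close if they agree in at least $J/2$ positions after applying one of the $2^{J-1}$ automorphisms of that tree. Each placement is close to at most $2^{J-1}\cdot2^J\cdot64^{J/2}\le32^J$ placements. A greedy choice gives $2^J\ge Q$ placements, no two of them close. The resulting objects have $\mu=16J$ leaves and pairwise replacement distances at least $J/2$.
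\end{proof}

\begin{proposition}\label{realize}
For every marked code there is a constant $C\ge1$ with the following property. For each $r\ge1$ there are $\lambda>0$ and a map $T:G_r\to\SO$ such that
\begin{equation}\label{bilip}
 \frac{\lambda}{64}\,\|x-y\|_r\le d(T(x),T(y))\le\lambda\,\|x-y\|_r.
\end{equation}
The objects $T(x)$ are balanced of a common height and use two lexical items. They have at most $Cr(N\#K)^r$ leaves and at most $CrN^r$ terms.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{GV} with $Q=N^r\#\F$, so that $\mu=O(r)$. Let $T(x)$ be obtained from $T_\emptyset(x)$ by substituting these $Q$ objects for the auxiliary letters. Isomorphisms preserve heights, so they match substituted objects with substituted objects. The substitution therefore multiplies $\rho$ by a factor between $\mu/32$ and $\mu$. Lemmas~\ref{exact} and~\ref{balanced} give \eqref{bilip} with $\lambda=\mu(\#K)^r$. The number of leaves is $\mu(N\#K)^r$.

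To count terms, fix a representative $x\in V_r$, and let $x_u\in V_j$ be its part with address $u\in[N]^{r-j}$. Every block with address $u$ that occurs in $T_\emptyset(x)$ has the form $T_u(x_u+a\sigma^{(j)})$ with $a\in\F$. This follows by descending from the root, since the blocks of such an object are
\[
 T_{ui}\big(x_{ui}+(a\sigma_i+\kappa_i)\sigma^{(j-1)}\big).
\]
For $j\ge1$ each of these objects has fewer than $N\#K$ vertices above its own blocks. Each substituted object has fewer than $2\mu$ vertices. Hence $T(x)$ has at most
\[
 \#\F\,\Big(2\mu N^r+N\#K\sum_{j=1}^rN^{r-j}\Big)=O(rN^r)
\]
distinct terms.
\end{proof}

\section{The dichotomy}\label{DichSec}

In this section $\F=\F_2$, and $e_i$ denotes a standard basis vector. For a map $f$ from a finite abelian group to $Y$ we write
\[
 \cE_f(g)=\E_x\,d_Y(f(x+g),f(x))^2,
\]
where $x$ is uniformly distributed in the group.

\subsection{A single level}

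We first turn one forbidden configuration into an inequality with a strict gain.

\begin{proposition}\label{rigid}
Let $Y$ be a metric space that is not universal. There are a marked code over $\F_2$ and $0<\delta<1$ such that every map $f:\F_2^N/K\to Y$ satisfies
\begin{equation}\label{gain}
 \cE_f(\sigma)\le(1-\delta)\,w^2\cdot\frac1N\sum_{i=1}^N\cE_f(e_i).
\end{equation}
\end{proposition}

\begin{proof}
Choose a finite metric space $M$ with $c_Y(M)>1$. Replacing $d_M$ by $\lceil t\,d_M\rceil$ for a large $t$, we may assume that its distances are integers. We will construct a code in which the displacement between any two points of $M$ is the beginning of a shortest path from $0$ to $\sigma$.

Let $w\ge2\diam M$ be a power of two. Let $I$ be a set that contains all two-element subsets of $M$ and whose cardinality is a power of two. The coordinates are indexed by $I\times[w]$, so $N=w\,\#I$. For $p\in I$ let $\mathbf 1_p$ be the indicator vector of $\{p\}\times[w]$. For $p=\{u,v\}\subset M$ let $h_p=h_{uv}$ be the indicator vector of $\{p\}\times[d_M(u,v)]$. Let $K$ be spanned by the vectors
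\[
 \mathbf 1_p+\mathbf 1_{p'}\quad(p,p'\in I),\qquad h_{uv}+h_{vz}+h_{zu}\quad(u,v,z\in M\text{ distinct}),
\]
and let $\sigma$ be any one of the $\mathbf 1_p$.

We check that the least weight in $\sigma+K$ is $w$. Every element of this coset has the form $\sum_{p\in O}\mathbf 1_p+\sum_{p\in Z}h_p$, where $\#O$ is odd and $Z$ is the edge set of a graph on $M$ with all degrees even. Each $p\in O$ contributes at least $w/2$ to the weight, which settles the case $\#O\ge3$. If $O=\{p\}$ and $p\notin Z$, then $p$ alone contributes $w$. If $O=\{p\}$ and $p=\{u,v\}\in Z$, then $p$ contributes $w-d_M(u,v)$. In that case $Z\smallsetminus\{p\}$ contains a path from $u$ to $v$, which contributes at least $d_M(u,v)$. Thus we have a marked code with the stated value of $w$.

Suppose that \eqref{gain} fails for every $\delta$, and choose maps $f_k$ that violate it with $\delta=1/k$. They are nonconstant. Rescale the pseudometrics $d_Y(f_k(x),f_k(y))$ so that their mean square over the pairs $(x,x+e_i)$ is $1$. The group is finite and is generated by the $e_i$, so the rescaled pseudometrics are uniformly bounded. A subsequence converges to a pseudometric $\Delta$ on $\F_2^N/K$ with
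\[
 \frac1N\sum_i\E_x\Delta(x,x+e_i)^2=1,\qquad \E_x\Delta(x,x+\sigma)^2\ge w^2.
\]
Given $x$ and $p\in I$, put $x_j=x+e_{(p,1)}+\dots+e_{(p,j)}$. Then $x_0=x$ and $x_w=x+\sigma$ in the quotient, so
\[
 \Delta(x,x+\sigma)^2\le\Big(\sum_{j=1}^w\Delta(x_{j-1},x_j)\Big)^2\le w\sum_{j=1}^w\Delta(x_{j-1},x_j)^2.
\]
The average of the last expression over $x$ and $p$ is $w^2$. Hence both inequalities are equalities for every $x$ and $p$. Equality in the second shows that every step has length $a(x):=\Delta(x,x+\sigma)/w$. Equality in the first then gives $\Delta(x,x_j)=j\,a(x)$. In particular,
\begin{equation}\label{speed}
 \Delta(x,x+h_{uv})=a(x)\,d_M(u,v)\qquad\text{for all $x$ and all $u\ne v$}.
\end{equation}
Applying \eqref{speed} also at $x+h_{uv}$, and using $2h_{uv}=0$, we find $a(x+h_{uv})=a(x)$.

Choose $x$ with $a(x)>0$ and a base point $o\in M$. Define $\iota(o)=x$, and $\iota(u)=x+h_{ou}$ for $u\ne o$. Then $a(\iota(u))=a(x)$, and $\iota(v)=\iota(u)+h_{uv}$ in the quotient. By \eqref{speed}, $\Delta(\iota(u),\iota(v))=a(x)\,d_M(u,v)$. The distortions of the maps $f_k\circ\iota:M\to Y$ therefore tend to $1$ along the subsequence. This contradicts $c_Y(M)>1$.
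\end{proof}

\subsection{Iteration and polynomial distortion}

The gain in \eqref{gain} multiplies under concatenation.

\begin{lemma}\label{tensor}
Take the code and the number $\delta$ of Proposition~\ref{rigid}. If $f:G_r\to Y$ is $\Lambda$-Lipschitz, then $\cE_f(\sigma^{(r)})\le(1-\delta)^rw^{2r}\Lambda^2$.
\end{lemma}

\begin{proof}
The case $r=0$ is the Lipschitz condition. Let $f$ be defined on $G_{r+1}$. For fixed $x\in V_{r+1}$, the map $z\mapsto f(x+z\otimes\sigma^{(r)})$ on $\F_2^N$ is $K$-invariant. Applying \eqref{gain} to it and averaging over $x$ gives
\[
 \cE_f(\sigma^{(r+1)})\le(1-\delta)\,w^2\cdot\frac1N\sum_{i=1}^N\cE_f(e_i\otimes\sigma^{(r)}).
\]
When all components of $x=(x_1,\dots,x_N)$ other than $x_i$ are held fixed, $f$ is a $K_r$-invariant function of $x_i$, and it is $\Lambda$-Lipschitz on $G_r$ by \eqref{normrec}. The induction hypothesis, averaged over the other components, bounds each $\cE_f(e_i\otimes\sigma^{(r)})$ by $(1-\delta)^rw^{2r}\Lambda^2$.
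\end{proof}

We can now answer the first part of Question~\ref{ques}.

\begin{theorem}\label{main}
Let $\SO_0$ be finite with at least two elements. For every nonempty metric space $Y$, exactly one of the following holds.
\begin{enumerate}
\item The space $Y$ is universal, and so $c_Y(\SO_{\le n})=1$ for all $n$.
\item There are $c,\alpha>0$, depending only on $Y$, such that $c_Y(\SO_{\le n})\ge c\,n^\alpha$ for all $n$.
\end{enumerate}
In the second case the bound already holds for the balanced objects in $\SO_{\le n}$ of a suitable single height, over two lexical items.
\end{theorem}

\begin{proof}
The two cases exclude each other. Suppose that $Y$ is not universal. Take the code of Proposition~\ref{rigid} and the corresponding map $T:G_r\to\SO$ of Proposition~\ref{realize}. Let $\varphi$ map $T(G_r)$ to $Y$ with distortion at most $D$ and scale factor $a$. By \eqref{bilip} and Lemma~\ref{concat}, the map $f=\varphi\circ T$ is $aD\lambda$-Lipschitz, and
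\[
 d_Y\big(f(x+\sigma^{(r)}),f(x)\big)\ge a\lambda w^r/64\qquad\text{for every }x.
\]
Lemma~\ref{tensor} gives $D\ge(1-\delta)^{-r/2}/64$.

The objects $T(x)$ have at most $C(2N\#K)^r$ leaves. For large $n$, take the largest $r$ for which this number is at most $n$. This gives the second case with
\[
 \alpha=\frac{-\log(1-\delta)}{2\log(2N\#K)}.
\]
The remaining values of $n$ are covered by decreasing $c$.
\end{proof}

\begin{remark}
Every exponent $\alpha\in(0,1)$ occurs, so the form of the second case cannot be improved. Let $Y=(\SO,d^{1-\alpha})$. Nonzero distances in $\SO_{\le n}$ lie in $[1,n]$, so $c_Y(\SO_{\le n})\le n^\alpha$. On the other hand, adding one leaf at a time gives a path of $n-1$ unit steps in $\SO_{\le n}$ whose ends are at distance $n-1$. In $Y$, the ends of such a chain are at most $(n-1)^{1-\alpha}$ times its longest step apart. Thus $c_Y(\SO_{\le n})\ge(n-1)^\alpha$.
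\end{remark}

\begin{remark}
The space $G_r$ has at most $2^{N^r}$ points. Proposition~\ref{rigid} and Lemma~\ref{tensor} therefore also give a short proof of the theorem of \cite{MN} that a nonuniversal space distorts some finite metric spaces by a power of the logarithm of their cardinality.
\end{remark}

Recall that a Banach space has \emph{finite cotype} exactly when it does not contain the spaces $\ell^\infty_k$, $k\ge1$, linearly with uniformly bounded distortion. This class includes $L^p$ for $1\le p<\infty$, and hence the Sobolev spaces $W^{k,p}$ for these $p$.

\begin{corollary}\label{cotype}
Let $\cF$ be a Banach space. If $\cF$ has finite cotype, then $c_\cF(\SO_{\le n})\ge cn^\alpha$ for some $c,\alpha>0$. Otherwise the whole of $\SO$ embeds in $\cF$ with finite distortion.
\end{corollary}

\begin{proof}
A Banach space of finite cotype is not universal \cite{MN}, so Theorem~\ref{main} applies. Baudier and Lancien \cite{BL} proved that a metric space whose balls are finite embeds with finite distortion in every Banach space without finite cotype. Balls in $\SO$ are finite, because $d(T,U)\ge\big||T|-|U|\big|$.
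\end{proof}

\section{Encodings in normed spaces}\label{NormSec}

Here $\cF$ is either a real space $L^p$ with $1\le p<\infty$, or a real normed space of dimension $m\ge1$. We set $\tau=\max\{p,2\}$ in the first case and $\tau=1+\log m$ in the second. The Fourier analysis below follows \cite{KN}. The use of a spectral gap to exclude all norms of small dimension is in the spirit of \cite{Naor}.

\subsection{Noise and characters}

Fix a marked code, $r\ge1$, and $0<t\le1$. Let $\eta\in V_r$ be a random vector with independent coordinates, each set to $0$ with probability $1-t$ and drawn uniformly from $\F$ otherwise. For functions on $G_r$ define
\[
 Pf(x)=\E_\eta f(x+\eta),\qquad \Pi f(x)=\tfrac12\big(f(x)-f(x+\sigma^{(r)})\big).
\]
These operators commute, and $\Pi^2=\Pi$. Norms of functions on $G_r$ refer to the uniform probability measure.

\begin{lemma}\label{spectral}
The operator $P\Pi$ has norm at most $\exp(-t\,w_*^r)$ on $L^2(G_r)$.
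\end{lemma}

\begin{proof}
The characters $\chi_\xi(x)=(-1)^{\Tr(\xi\cdot x)}$, with $\xi\in K_r^\perp$ and $\Tr:\F\to\F_2$ the trace, form an orthonormal basis. One has $P\chi_\xi=(1-t)^{\wt(\xi)}\chi_\xi$. Moreover $\Pi\chi_\xi$ is either $0$ or $\chi_\xi$, and in the latter case $\xi\cdot\sigma^{(r)}\ne0$. Lemma~\ref{concat} then gives $\wt(\xi)\ge w_*^r$.
\end{proof}

\begin{proposition}\label{confuse}
For every map $f:G_r\to\cF$ there are $x,y,y'\in G_r$ such that
\[
 0<\|y-y'\|_r\le2\tau\,(N/w_*)^r,\qquad \|f(x+\sigma^{(r)})-f(x)\|\le64\,\|f(y)-f(y')\|.
\]
\end{proposition}

\begin{proof}
Put $t=\tau/w_*^r$. If $t>1$, take $y=x$ and $y'=x+\sigma^{(r)}$. Assume from now on that $t\le1$, and leave aside for the moment the spaces $L^p$ with $p<2$.

We claim that $P\Pi$ has norm at most $1/2$ on $L^\nu(G_r;\cF)$, where $\nu=p$ if $\cF=L^p$ and $\nu=2$ in the finite dimensional case. On scalar functions its norm is at most $e^{-\tau}$ on $L^2$ and at most $1$ on $L^\infty$. For $\cF=L^p$, the Riesz--Thorin theorem and Fubini's theorem give the bound $e^{-2\tau/p}=e^{-2}$. In dimension $m$, John's theorem provides a Euclidean norm within a factor $\sqrt m$ of the given one, which gives the bound $\sqrt m\,e^{-\tau}\le e^{-1}$. This proves the claim.

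Let $R=\lceil tN^r\rceil$. Since $tN^r\ge1$, we have $R\le2\tau(N/w_*)^r$. Let $\omega$ be the maximum of $\|f(y)-f(y')\|$ over the nonempty set of pairs with $0<\|y-y'\|_r\le R$. The vector $\eta$ is a sum of $\lceil\wt(\eta)/R\rceil$ vectors of weight at most $R$, and $\E\wt(\eta)\le R$. Hence $\|f(x)-Pf(x)\|\le2\omega$ for every $x$. In the norm of $L^\nu(G_r;\cF)$ we obtain
\[
 \|\Pi f\|\le\|\Pi(f-Pf)\|+\|P\Pi(\Pi f)\|\le2\omega+\tfrac12\|\Pi f\|.
\]
So $\|\Pi f\|\le4\omega$, and some $x$ satisfies $\|f(x+\sigma^{(r)})-f(x)\|\le8\omega$.

Finally let $1\le p<2$. The space $L^p$ with the metric $\|a-b\|^{p/2}$ embeds isometrically in a Hilbert space \cite{Sch}. Applying the case $p=2$ to the composite map gives the result with the constant $8^{2/p}\le64$.
\end{proof}

\subsection{Size constraints and optimal exponents}

We now choose the code according to the measure of size.

\begin{lemma}\label{sizes}
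Let $0<\varepsilon<1$. For all sufficiently large $s$ there are a marked code and $r$ such that $\gamma^r\ge2560\,s^{1-\varepsilon}$, while the objects of Proposition~\ref{realize} lie in $\SO^{(s)}$ and have at most $s^{C_\varepsilon}$ leaves. For all sufficiently large $n$ there are a marked code and $r$ such that $\gamma^r\ge2560\,n^{1/7}$, while these objects lie in $\SO_{\le n}$.
\end{lemma}

\begin{proof}
For the first statement use Example~\ref{RS} with $q=2^b$, $b>2/\varepsilon$, and $k=q/2$. Then $\gamma\ge q^{1-2/b}$. The largest $r$ with $Crq^r\le s$ satisfies $q^r\ge c\,s/\log s$ for some $c=c(q)>0$. This gives the bound on $\gamma^r$, and the number of leaves is at most $Crq^{r(1+q/2)}\le s^{1+q/2}$.

For the second statement use $q=4$ and $k=1$. The largest $r$ with $Cr\,16^r\le n$ satisfies $16^r\ge c\,n/\log n$. It remains to note that $\log(3/2)/\log16>1/7$, because $(3/2)^7>16$.
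\end{proof}

\begin{theorem}\label{norms}
Let $0<\varepsilon<1$ and let $s$ be sufficiently large in terms of $\varepsilon$. For every $\cF$ as above and every map $\varphi:\SO^{(s)}\to\cF$, there are objects $T\ne T'$ and $U\ne U'$ with
\[
 d(U,U')\ge\frac{s^{1-\varepsilon}}{\tau}\,d(T,T'),\qquad
 \|\varphi(U)-\varphi(U')\|\le64\,\|\varphi(T)-\varphi(T')\|.
\]
They can be taken with at most $s^{C_\varepsilon}$ leaves. For all $n$ above an absolute constant, the same inequalities hold for maps on $\SO_{\le n}$, with $n^{1/7}$ in place of $s^{1-\varepsilon}$. In both cases the four objects are balanced, of a common height that does not depend on $\varphi$.
\end{theorem}

\begin{proof}
Choose the code by Lemma~\ref{sizes}, and apply Proposition~\ref{confuse} to the map $x\mapsto\varphi(T(x))$. Let $U,U'$ be the objects attached to $x$ and $x+\sigma^{(r)}$, and let $T,T'$ be those attached to $y$ and $y'$. By \eqref{bilip} and Lemma~\ref{concat},
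\[
 \frac{d(U,U')}{d(T,T')}\ge\frac{w^r}{128\,\tau\,(N/w_*)^r}=\frac{\gamma^r}{128\,\tau}.\qedhere
\]
\end{proof}

In particular, the distortion with respect to any power $d^\theta$, $0<\theta\le1$, is at least $(s^{1-\varepsilon}/\tau)^\theta/64$. This matters for $L^2$, since in the three cases of Remark~\ref{control} the square root of the replacement distance is exactly Euclidean.

\begin{corollary}\label{sharp}
As $s\to\infty$, one has $c_{L^p[0,1]}(\SO^{(s)})=s^{1+o(1)}$ for each fixed $1\le p<\infty$. Uniformly for $s^3\le m\le e^s$,
\[
 \inf_{\dim\cF=m}c_\cF(\SO^{(s)})=\frac{s^{1+o(1)}}{\log m}.
\]
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{norms}. An object with at most $s$ terms is specified by a list of $s$ entries, each a lexical item or a pair of earlier entries. So $Q=\#\SO^{(s)}$ satisfies $\log Q=O(s\log s)$.

Bourgain's theorem \cite{Bou} embeds any $Q$-point metric space in Hilbert space with distortion $O(\log Q)$, and Hilbert space embeds isometrically in $L^p[0,1]$. Matou\v sek's theorem \cite{Mat} embeds it, for each integer $k\ge2$, with distortion $2k-1$ in $\ell^\infty$ of dimension $O(kQ^{1/k}\log Q)$. Take $k=1+\lceil5\log Q/\log m\rceil$. This dimension is then $O(m^{1/5}s^2\log^2s)$, which is at most $m$ for large $s$, and the distortion is $O(s\log s/\log m)$.
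\end{proof}

\subsection{Randomized encodings and arbitrary readouts}

One may also dispense with a distance on the states. Suppose that two objects are encoded separately as random bit strings, and that an arbitrary readout decides from these strings whether the objects are close. This is a special case of a two-party communication protocol with shared randomness. Noise operators were used to analyze such protocols for strings in \cite{AK}.

\begin{proposition}\label{sketch}
Let $0<\varepsilon<1$, let $s$ be sufficiently large in terms of $\varepsilon$, and let $D>1$. There is $R>0$ such that every randomized protocol that distinguishes $d(T,U)\le R$ from $d(T,U)\ge DR$ on $\SO^{(s)}$, with success probability at least $2/3$ on each such pair, uses at least $s^{1-\varepsilon}/D-3$ bits in the worst case.
\end{proposition}

\begin{proof}
Choose the code by Lemma~\ref{sizes}. Put $R_0=w^r/(128D)$, $R=\lambda R_0$ and $t=R_0/(20N^r)$. For uniform $x$, consider the random pairs
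\[
 \big(T(x),\,T(x+\eta)\big)\qquad\text{and}\qquad\big(T(x),\,T(x+\eta+\sigma^{(r)})\big).
\]
By Markov's inequality, $\wt(\eta)\le R_0$ with probability at least $19/20$. In that event the first pair has distance at most $R$, and the second has distance at least $\lambda(w^r-R_0)/64\ge DR$. So the acceptance probabilities for the two pairs differ by at least $2\cdot\frac23\cdot\frac{19}{20}-1>\frac14$. We may fix the shared randomness so that this remains true.

If the protocol uses $B$ bits, the accepted inputs now form a disjoint union of at most $2^B$ rectangles $X\times X'\subset G_r\times G_r$. The two probabilities of such a rectangle differ by $2\langle 1_X,P\Pi\,1_{X'}\rangle$. Lemma~\ref{spectral} gives $1/4\le2^{B+1}\exp(-t\,w_*^r)$. Hence $B+3\ge t\,w_*^r=\gamma^r/(2560D)$.
\end{proof}

\subsection{Remark on planarization and head functions}

In view of Remark~\ref{control}, one could try to choose a planar structure first and then encode the resulting string. A head function supplies such a choice, by placing the head first at each vertex. Any rule of this kind that is defined on all objects is itself unstable, even if it is chosen at random.

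\begin{corollary}
Let $n$ be sufficiently large, and let $\pi$ be a random assignment of planar structures to the objects in $\SO_{\le n}$, with any joint distribution. There are balanced objects $T,U$ with $\rho(T,U)=1$ such that the strings of leaves of $\pi(T)$ and $\pi(U)$ differ in at least $n^{1/7}/256$ positions in expectation.
\end{corollary}

\begin{proof}
Work with the balanced objects of the height given by Theorem~\ref{norms}. The expected Hamming distance $H(T,U)$ between the two strings embeds isometrically in $L^1$, and $H\ge\rho$. Let $B$ be the maximum of $H$ over pairs with $\rho=1$. Changing one leaf at a time gives $H\le B\rho$, so $d\le H\le2Bd$ by Lemma~\ref{balanced}. Theorem~\ref{norms}, with $\tau=2$, gives $2B\ge n^{1/7}/128$.
\end{proof}

\section{The magma operation in the supremum norm}\label{GateSec}

We finally answer the third part of Question~\ref{ques}. Let $\cF=\ell^\infty(\SO)$, which is the space $\mathcal C(X,\mathbb R)$ for $X$ the Stone--\v Cech compactification of $\SO$. For $x,y\in\cF$ define
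\begin{equation}\label{gate}
 \Gamma(x,y)(S)=\max\Big\{x(S),\ y(S),\ \max_{(S',S'')}\big(x(S')+y(S'')\big)\Big\}.
\end{equation}
Here $(S',S'')$ runs over the ordered pairs for which $\M(S',S'')$ is a term of $S$, and the inner maximum is omitted when $S$ is a single leaf. This is the recursion of Steel and Warnow \cite{SW} for agreement subtrees, read as an operation on functions. Up to sign it uses only the operations of the tropical semiring, the zero temperature limit of the semirings in \cite{MB}. Unlike the gate of \cite{MB}, it combines values at different points.

\begin{proposition}\label{tropical}
The gate $\Gamma$ is commutative and $1$-Lipschitz in each argument. For $a\in\SO_0$, let $\varphi(a)$ be the indicator function of the objects in which $a$ occurs. Then the resulting morphism of magmas $\varphi:(\SO,\M)\to(\cF,\Gamma)$ is an isometric embedding.
\end{proposition}

\begin{proof}
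The first assertion is immediate from \eqref{gate}. By Lemma~\ref{metric}, it suffices to prove that $\varphi(T)=A(T,\cdot)$. This holds for lexical items. Let $T=\M(T_1,T_2)$. A common restriction of $T$ and $S$ either uses leaves of only one $T_i$, or uses leaves of both. In the second case, let $\M(S',S'')$ be the term of $S$ at the lowest common ancestor of the leaves used. The two halves of the restriction are then common restrictions of $T_1,S'$ and of $T_2,S''$, for one of the two orderings. This shows that
\[
 A(T,S)\le\Gamma\big(A(T_1,\cdot),A(T_2,\cdot)\big)(S).
\]
Conversely, $A(T_i,S)\le A(T,S)$. Merging common restrictions of $T_1,S'$ and of $T_2,S''$, or keeping just one if the other does not exist, gives $A(T_1,S')+A(T_2,S'')\le A(T,S)$. So equality holds, and the claim follows by induction.
\end{proof}

\section{Conclusions}

We have determined which metric spaces can encode the objects of free symmetric Merge with subpolynomial distortion of the agreement distance. The steps are as follows.

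\begin{itemize}
\item Commutativity lets a syntactic object forget a translation, and nonassociativity lets it do so separately at each level of a hierarchy. In \S\ref{EmbSec} this realizes quotients by concatenated codes with polynomially many leaves.
\item In \S\ref{DichSec}, any finite configuration that a state space cannot approximate produces a code that loses a fixed factor at each level. Every nonuniversal space therefore has polynomial distortion.
\item In \S\ref{NormSec}, Reed--Solomon codes give the optimal exponent for objects with $s$ terms, in $L^p$ and in finite dimension. Bounded distortion requires dimension $\exp(s^{1-o(1)})$, whatever the norm.
\item In \S\ref{GateSec}, one tropical gate gives an isometric encoding in an infinite dimensional supremum norm.
\end{itemize}

These results concern the worst case over all freely generated objects, as their size grows. They do not give useful numerical bounds at the length of ordinary sentences, and they do not apply to distances in which a whole constituent moves at unit cost. Within this scope, a model with a nonuniversal state space must accept polynomial distortion, or carry extra data such as an ordering of sisters, or restrict the objects that it represents. It remains open whether the linguistic filters for phases and theta roles exclude the objects constructed here. It is also open where between $1/7$ and $1$ the exponent of $c_{L^1}(\SO_{\le n})$ lies.

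\appendix

\section{Edit distance on unordered trees}\label{App}

Consider rooted unordered trees with labels on all vertices. A \emph{mapping} between two such trees is a bijection between subsets of their vertices that preserves the ancestor relation in both directions. Its cost is the number of unmatched vertices in the two trees, plus the number of matched pairs with different labels. The classical unit cost edit distance $\operatorname{ted}$ is the least cost of a mapping \cite{ZSS}. This distance allows large subtrees to be regrouped cheaply, so we first make the internal structure heavy.

Let $T$ be a balanced object of height $k$ over two items $a,b$. Form $T^*$ by replacing each vertex $v$ of height $h$ with a path $P_v$ of $2^h$ vertices. The leaves keep their labels and all other vertices are labelled $a$. Then $T^*$ has $(k+1)2^k$ vertices. A vertex of $P_v$ has between $h2^h+1$ and $(h+1)2^h$ descendants, counting itself.

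\begin{lemma}\label{ted}
For balanced objects $T,U$ of the same height, $\operatorname{ted}(T^*,U^*)=\rho(T,U)$.
\end{lemma}

\begin{proof}
An isomorphism of the underlying trees gives a mapping, so $\operatorname{ted}\le\rho$. Conversely, fix a mapping. Call a vertex $v$ of $T$ \emph{good} if some vertex of $P_v$ is matched into a path $P_{v'}$ with $v'$ of the same height. Distinct vertices of equal height are incomparable, so $v'$ is unique and $v\mapsto v'$ is injective. If $v$ and its parent are both good, then the parent is sent to the parent of $v'$. Let $W$ be the set of good vertices all of whose ancestors are good. The map $v\mapsto v'$ on $W$ extends to an isomorphism of the underlying balanced trees. Each leaf in $W$ whose label this isomorphism changes is paid for by a matched pair with different labels.

Every other leaf lies below one of the highest vertices that are not good. Let $v$ be such a vertex, of height $h$. We find $2^h$ unmatched vertices to pay for its leaves. If no vertex of $P_v$ is matched, use $P_v$. Otherwise some $y\in P_v$ is matched to a vertex $y'$ in a path of height $h'\ne h$. Descendants of $y$ can be matched only with descendants of $y'$, and conversely. The two numbers of descendants differ by at least $h2^{h-1}+1$ if $h'<h$, and by at least $(h+1)2^h$ if $h'>h$. In both cases at least $2^h$ descendants of $y$ or of $y'$ are unmatched.

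The different vertices $v$ are incomparable, and so are the corresponding $y'$. No unmatched vertex is therefore used twice, and the cost of the mapping is at least $\rho(T,U)$.
\end{proof}

\begin{corollary}
Consider the unordered trees with at most $n$ vertices, two labels, and at most two daughters per vertex, with the metric $\operatorname{ted}$. Their distortion in any nonuniversal metric space $Y$ is at least $cn^\alpha$, with $c,\alpha>0$ depending on $Y$. In $L^1$ it is at least a constant multiple of $(n/\log n)^{1/7}$.
\end{corollary}

\begin{proof}
If $T$ is balanced with at most $n/(1+\log_2n)$ leaves, then $T^*$ has at most $n$ vertices. By Lemmas~\ref{ted} and~\ref{balanced}, the map $T\mapsto T^*$ has distortion at most $2$ on objects of a common height. Apply Theorems~\ref{main} and~\ref{norms} over a lexicon of two items, decreasing $\alpha$ to absorb the logarithm.
\end{proof}

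\end{document}
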